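# The Minimax Number of Undetected Violations of a Supermartingale Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

A runtime monitor for a supermartingale certificate watches one trajectory and may raise a false alarm with probability at most $\delta$. Recent monitors bet on the changes of the certificate and use spatial regularity to predict where it fails. We determine how many violations any monitor must let pass in the worst case. We work in discrete time with a certificate $f\ge1$ whose expected value must not increase, and assume for detection that $f$ at most doubles in one step. A step is an $\varepsilon$-violation if it raises $f$ by a fraction of at least $\varepsilon$ in expectation. We show that the constant stake $1/2$ alarms, with high probability, within $O(\varepsilon^{-2}\log(1/\delta))$ such steps, however they are scattered. We then consider any locally Lipschitz, radially unbounded certificate on $\mathbb R^d$ with minimum $1$, started above its minimum. Over systems with Lipschitz drift, the minimax number of undetected violations as $\varepsilon\to0$ is $\Theta(\varepsilon^{-3/2})$ for $d=1$, $\Theta(\varepsilon^{-2})$ for $d=2$, and $(t_\delta+o(1))\varepsilon^{-2}$ for $d\ge3$. Here $t_\delta\sim8\log(1/\delta)$ is a quantile of a Brownian hitting time. For $d\ge3$, this limit is attained by a monitor that stores one sum and observes only certificate values. Lipschitz regularity then improves neither the worst-case rate nor its constant.

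## 1 Introduction

Supermartingale certificates prove safety and reachability of stochastic systems through a condition on the expected change of one function in one step (Prajna et al., 2007; Chakarov and Sankaranarayanan, 2013). The condition is checked against a model and may fail for the deployed system. Giacobbe et al. (2026) proposed to test it at runtime. Their monitor turns each observed change into a score, bets on the scores, and alarms when its wealth reaches $1/\delta$.

Their detection guarantee concerns persistent violations. Suppose that consecutive scores are at most $1$ and have conditional mean at least $\varepsilon$, and that an account with capital $\rho$ stakes $\varepsilon/2$. An alarm then follows with probability $1-\gamma$ within

$$
\frac{8}{\varepsilon^2}\log\frac1{\delta\rho\gamma} \tag{1}
$$

steps. For violations scattered over the state space, they choose stakes from the scores seen at nearby states. This is motivated by Lipschitz regularity of the expected score and evaluated experimentally.

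How many scattered violations can escape the best possible monitor, and how much does regularity help? Learning a Lipschitz function on a bounded region of $\mathbb R^d$ to accuracy $\varepsilon$ takes about $\varepsilon^{-d-2}$ noisy samples, which suggests a strong dependence on dimension. The answer turns out to be different, because the scores are increments of a single function that is bounded below. Such a supermartingale has only a limited supply of quadratic variation. Every violation uses up part of this supply, whether or not the monitor predicted it.

We make three contributions. They concern discrete time, scores normalised by the conservative loss bound of Section 2, and, for detection, scores of at most $1$.

First, we analyse the constant stake $1/2$ for nonpositive drift bounds. It achieves essentially (1) for violations at arbitrary times and places, with no tuning and no history. For the consecutive violations assumed in (1), it improves $\varepsilon^{-2}$ to $\varepsilon^{-1}$ (Section 3.1).

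Second, we construct a monitor that lowers the coefficient of $\varepsilon^{-2}$, as $\varepsilon\to0$, to a Brownian quantile $t_\delta$ (Section 3.2).

Finally, we prove lower bounds against all monitors, for drift bound zero and every locally Lipschitz, radially unbounded certificate with minimum $1$ that starts above its minimum. When the drift is Lipschitz, $t_\delta$ is exactly optimal in dimension at least three. Regularity improves the exponent only in dimension one, where the optimal exponent is $3/2$ (Section 4).

## 2 Undetected violations of supermartingale certificates

**Certificate.** A *system* is a time-homogeneous Markov chain $(X_n)$ on a measurable space $\mathcal X$, started at a fixed state $x_0$. We write $\mathcal F_n=\sigma(X_0,\dots,X_n)$. A *certificate* consists of a measurable function $f:\mathcal X\to[1,\infty)$ and a measurable drift bound $l$ with $f+l\ge1$. A system is *valid* if

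$$
\mathbb E[f(X_{n+1})\mid X_n=x]\le f(x)+l(x)\qquad\text{for all }x.
$$

A nonnegative certificate takes this form after adding $1$. Conditions on a subdomain are covered when the system is absorbed on leaving it. Throughout, $a:=\log f(x_0)$.

**Scores.** Since $f$ is positive, $f(X_n)+l(X_n)$ bounds the possible loss in one step. For constant $l$, this is the conservative loss bound of Giacobbe et al. with $f_{\min}=0$ and $b_{\min}=1$. The score and its conditional mean are

$$
W_n:=\frac{f(X_{n+1})}{f(X_n)+l(X_n)}-1,\qquad \mu_n:=\mathbb E[W_n\mid\mathcal F_n]=g(X_n).
$$

We call $g$ the *drift*. A system is valid exactly when $g\le0$. It has *bounded scores* if $W_n\le1$ almost surely for every $n$. As in (1), we assume this only for detection, never for false-alarm control.

**Monitor.** A *monitor* is a stopping time $\tau$ of $(\mathcal F_n)$, its alarm time. This includes every deterministic pair of sampling and verdict rules. The monitor is *$\delta$-valid* if $\mathbb P(\tau<\infty)\le\delta$ for every valid system. Step $k$ is an *$\varepsilon$-violation* if $\mu_k\ge\varepsilon$. The number of violations before the alarm is

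$$
V_\varepsilon:=\#\{k<\tau:\mu_k\ge\varepsilon\}.
$$

**Example 1 (An oscillating regulator).** Let $f(x)=1+\|x\|^2$, $l=0$ and $\|x_0\|=1$. Suppose that the deployed system is deterministic and that $f(X_n)$ alternates between $2$ and $2(1+\varepsilon)$. Every second step is an $\varepsilon$-violation. No two violations are consecutive, so (1) says nothing. The certificate does not grow, and the trajectory need never revisit a state.

**Problem statement.** We call a certificate *regular* if

- $\mathcal X=\mathbb R^d$ and $l=0$;
- $f$ is locally Lipschitz and $f(x)\to\infty$ as $\|x\|\to\infty$;
- $\min f=1<f(x_0)$.

Example 1 is regular. Fix a regular certificate, $L>0$, and $\delta,\gamma>0$ with $\delta+\gamma<1$. Let $N(\varepsilon)$ be the least integer $N$ for which some $\delta$-valid monitor satisfies

$$
\mathbb P(V_\varepsilon>N)\le\gamma
$$

on every system with bounded scores and $L$-Lipschitz drift. The monitor may know $f$, $L$ and $\varepsilon$, and may use unlimited memory. Following Giacobbe et al., regularity may be used for detection, while false alarms must be controlled on all valid systems. Our goal is to determine $N(\varepsilon)$.

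## 3 Runtime monitoring without prediction

We repeatedly use Ville's inequality (Ville, 1939): a nonnegative supermartingale started at $m$ ever reaches $c>0$ with probability at most $m/c$.

### 3.1 The constant stake

The *constant-stake monitor* has wealth $M_n:=\prod_{k<n}(1+W_k/2)$ and alarms when $M_n\ge1/\delta$. It is $\delta$-valid by Ville's inequality. Define

$$
H(w):=\log\frac{1+w/2}{\sqrt{1+w}}=\frac12\log\Big(1+\frac{w^2}{4(1+w)}\Big)\ge0 .
$$

The product of the factors $1+W_k$ telescopes, so on every trajectory

$$
\log M_n=\sum_{k<n}H(W_k)+\frac{\log f(X_n)-a}{2}-\frac12\sum_{k<n}\log\Big(1+\frac{l(X_k)}{f(X_k)}\Big). \tag{2}
$$

If $l\le0$, the wealth never falls below $e^{-a/2}$, so no capital has to be reserved for late violations. In Example 1, each oscillation multiplies the wealth by $1+\varepsilon^2/(4(1+\varepsilon))$.

**Theorem 1 (Scattered violations).** *Run the constant-stake monitor on a system with bounded scores, and let $\gamma\in(0,1)$. With probability at least $1-\gamma$, every $n<\tau$ satisfies*

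$$
\sum_{k<n}H(\mu_k)\le\log\frac{e^{a/2}}{\delta\gamma}+\frac12\sum_{k<n}\log\Big(1+\frac{l(X_k)}{f(X_k)}\Big).
$$

*If $l\le0$, then on this event, simultaneously for all $\varepsilon\in(0,1]$,*

$$
V_\varepsilon\le1+\frac{8(1+\varepsilon)^2}{\varepsilon^2}\log\frac{e^{a/2}}{\delta\gamma}.
$$

This has the form and leading constant of (1), with $\rho=e^{-a/2}$, but the violations may occur anywhere. Consecutive violations are detected much sooner.

**Theorem 2 (Persistent violations).** *Let $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$.*

1. *Suppose that $l\le0$, the scores are bounded, and $\mu_k\ge\varepsilon$ almost surely for $s\le k<s+N$. The constant-stake monitor satisfies $\mathbb P(\tau\le s+N\mid\mathcal F_s)\ge1-\gamma$ whenever*
$$
N\ge\frac2\varepsilon\Big(7\log\frac{e^{a/2}}\delta+\log\frac1\gamma\Big).
$$
2. *For every regular certificate, there is a deterministic system with $g\equiv\varepsilon$ on which every $\delta$-valid monitor has $\tau>\varepsilon^{-1}\log\big((1-e^{-a})/\delta\big)$.*

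Both theorems are proved in Appendix A.

### 3.2 The variation clock

To sharpen the constant, we compare the certificate with a geometric Brownian motion. For a standard Brownian motion $B$ and $y,s>0$, let

$$
u(y,s):=\mathbb P\big(y+B_v-v/2>0\text{ for all }v\le s\big)
=\Phi\Big(\frac{y-s/2}{\sqrt s}\Big)-e^y\,\Phi\Big(\frac{-y-s/2}{\sqrt s}\Big),
$$

where $\Phi$ is the standard normal distribution function. For $a>0$, define $t_\delta$ by

$$
u(a,t_\delta)=\delta .
$$

The hitting time of zero from $a$ has density $a(2\pi s^3)^{-1/2}e^{-(a-s/2)^2/(2s)}$. Hence $u(a,t)\sim8ae^{a/2}(2\pi t^3)^{-1/2}e^{-t/8}$ as $t\to\infty$. For fixed $a$ and $\delta\to0$, this gives

$$
t_\delta=8\log(1/\delta)-12\log\log(1/\delta)+O(1). \tag{3}
$$

For $r\in(0,1)$, put $h_r(w):=v^2-(v-r)_+^2$, where $v$ is $w$ clipped to $[0,1]$. This function squares small positive scores and damps large ones. The *clock monitor* with parameters $(t,r)$ stores $Q_n:=\sum_{k<n}h_r(W_k)$ and alarms when $Q_n\ge t$.

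**Theorem 3 (Clock monitor).** *Let $l\le0$, $a>0$, $\delta,\gamma\in(0,1)$ and $\eta>0$. There are parameters $(t,r)$, depending only on $a,\delta,\gamma,\eta$, for which the clock monitor is $\delta$-valid and has the following property. On every system with bounded scores, with probability at least $1-\gamma$,*

$$
V_\varepsilon\le(t_\delta+\eta)\,\varepsilon^{-2}\qquad\text{for all }\varepsilon\in(0,r].
$$

The proof is in Appendix B. For the certificate of Example 1 and $\delta=0.05$, we have $t_\delta\approx5.4$. The corresponding coefficient in Theorem 1 exceeds $26$.

## 4 The limits of spatial prediction

Neither monitor of Section 3 uses the geometry of the state space. Our main result states how much they lose by ignoring it.

**Theorem 4 (Minimax number of undetected violations).** *Fix a regular certificate on $\mathbb R^d$, $L>0$, and $\delta,\gamma>0$ with $\delta+\gamma<1$. As $\varepsilon\to0$,*

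$$
N(\varepsilon)=
\begin{cases}
\Theta(\varepsilon^{-3/2}), & d=1,\\
\Theta(\varepsilon^{-2}), & d=2,\\
(t_\delta+o(1))\,\varepsilon^{-2}, & d\ge3.
\end{cases}
$$

*For $d\ge3$, the lower bound is witnessed by deterministic systems.*

For $d\ge3$, the limit depends on the certificate only through $f(x_0)$, and it does not depend on $L$. By (3), the constant $8$ in Theorem 1 cannot be improved. The constant stake is therefore minimax optimal to first order, when $\varepsilon\to0$ and then $\delta\to0$.

**Upper bounds.** Theorem 3 covers $d\ge3$. In low dimension, the trajectory must revisit small regions, and a monitor can sum the scores in each region.

**Lemma 5.** *In the setting of Theorem 4, $N(\varepsilon)\le C\varepsilon^{-1}(1+L/\varepsilon)^{d/2}$, where $C$ does not depend on $\varepsilon$ or $L$.*

The proof is in Appendix C. For $d=2$ and small $L$, this bound is below $t_\delta\varepsilon^{-2}$. Thus three is the smallest dimension in which the exact limit holds for every $L$.

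**Lower bounds.** We build a finite binary tree of states on which $f$ is a martingale. The states along each branch are far enough apart that the branch can also be followed by an invalid system with Lipschitz drift. The valid system is a mixture of these invalid ones, so a valid monitor must stay silent on one of them.

**Lemma 6.** *Fix a regular certificate, $L,t>0$, $0<p<u(a,t)$ and $\theta\in(0,1/5)$. There is $C_*>0$ such that the following holds for all sufficiently small $\varepsilon$. Put*

$$
\kappa:=\max\{\varepsilon,C_*\varepsilon^{d/2}\},\qquad \nu:=\varepsilon/\kappa,\qquad K:=\lceil(1-5\theta)t/\kappa^2\rceil .
$$

*For every $\delta$-valid monitor, there is a system with bounded scores and $L$-Lipschitz drift, and a random variable $Z$ defined on its trajectories, such that $\mathbb P(V_\varepsilon<Z)<\delta/p$. The variable $Z$ is a sum of $K$ independent geometric variables on $\{1,2,\dots\}$ with mean $1/\nu$. If $\nu=1$, the system is deterministic.*

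The proof is in Appendix D. Its main difficulty is to show that a branch does not run out of space.

*Proof of Theorem 4.* The upper bounds are Theorem 3 and Lemma 5.

Let $d\ge3$, $t<t_\delta$ and $p=\delta$. For small $\varepsilon$, we have $\kappa=\varepsilon$, so $Z=K$ and the system in Lemma 6 is deterministic. The event $\{V_\varepsilon<K\}$ has probability less than one, hence zero. Therefore $N(\varepsilon)\ge(1-5\theta)t\varepsilon^{-2}$. Let $\theta\downarrow0$ and $t\uparrow t_\delta$.

Let $d\le2$. Choose $p\in(\delta/(1-\gamma),1)$, then $t>0$ with $u(a,t)>p$, and $\theta=1/10$. Chebyshev's inequality gives $\mathbb P(Z<K/(2\nu))\le4/K$. For small $\varepsilon$, with probability at least $1-\delta/p-4/K>\gamma$,

$$
V_\varepsilon\ge\frac K{2\nu}\ge\frac t{4\kappa\varepsilon}.
$$

Since $\kappa=\Theta(\varepsilon^{d/2})$, the last expression has order $\varepsilon^{-1-d/2}$. ∎

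**Lipschitz dynamics.** The systems in Lemma 6 have Lipschitz drift but discontinuous transitions. On a four-dimensional cylinder, the same constant is forced by Lipschitz maps.

**Proposition 7.** *Let $\mathcal X=[0,\infty)\times(\mathbb R/\mathbb Z)^3$, $f(y,z)=e^y$, $l=0$ and $x_0=(a,0)$ with $a>0$. Fix $\eta>0$. For all sufficiently small $\varepsilon$, there is one valid system, which applies independent random $(1+\eta)$-Lipschitz maps, with the following property. Every monitor that alarms on it with probability at most $\delta$ has $V_\varepsilon\ge(t_\delta-\eta)\varepsilon^{-2}$ on some deterministic system given by a $(1+\eta)$-Lipschitz map with bounded scores.*

The proof is in Appendix E.

## 5 Related work

The closest work is Giacobbe et al. (2026), from which we take the problem, the scores and the Lipschitz hypothesis. Their bound (1) also covers continuous time, positive drift bounds and tighter loss bounds. They prove no lower bound. Cao et al. (2026) monitor barrier certificates with adaptive stakes and compare them with the stake $1$, whose wealth is the certificate itself. They also observe that the increments telescope, which they treat as an obstacle to choosing stakes. Their guarantees concern false alarms, and detection is assessed empirically. Kurečka et al. (2026) show that betting monitors dominate all valid monitors for finite polytopic models, and prove asymptotic optimality within a class of linear monitors. These works build on testing by betting (Ramdas et al., 2023; Waudby-Smith and Ramdas, 2024).

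Several of our tools are classical. Identity (2) is the excess growth of a rebalanced portfolio (Fernholz and Shay, 1982; Cover, 1991). Finiteness of the quadratic variation of an $L^1$-bounded martingale is due to Austin (1966). Running a trading strategy on the quadratic-variation clock goes back to Bick (1995), and Vovk (2012) develops the resulting pathwise link to Brownian motion. Our lower bound combines Skorokhod's embedding with the usual mixture of bump functions (Ingster and Suslina, 2003). Minimax tests for the sign of a regression function (Juditsky and Nemirovski, 2002) and stopping-time lower bounds for independent data (Agrawal et al., 2025) concern noise that can be sampled indefinitely. Here its total amount is limited by the certificate, which leads to the rates and the constant in Theorem 4.

## 6 Conclusion

For regular certificates and Lipschitz drift, we determined the worst-case number of undetected violations, up to constants in dimensions one and two and asymptotically exactly in all higher dimensions. From dimension three onwards, a single sum of damped squared scores is asymptotically optimal. Spatial prediction can still help on particular systems. It may also matter more for positive drift bounds, which replenish the supply of variation and are used in several benchmarks of Giacobbe et al. Our minimax results do not cover that case or continuous time.

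## A Constant stake

Write $R(w):=e^{-H(w)}=2\sqrt{1+w}/(2+w)$. For $w>-1$,

$$
R(w)^2=1-\frac{w^2}{(2+w)^2}\le1-\frac{\min\{w,1\}^2}9. \tag{4}
$$

For a regular certificate, fix a minimiser $x_*$ of $f$. For $v\ge1$, let $\iota(v)$ be the first point on the ray $x_*+[0,\infty)e_1$ at which $f=v$. Its position on the ray increases with $v$, so $\iota$ is measurable.

*Proof of Theorem 1.* With $x=1+w$, differentiation gives

$$
R''(w)=\frac{3x^2-6x-1}{2x^{3/2}(1+x)^3},
$$

which is negative for $0<x\le2$. Jensen's inequality and $W_k\le1$ therefore give $\mathbb E[R(W_k)\mid\mathcal F_k]\le R(\mu_k)$. Thus $\prod_{k<n}R(W_k)/R(\mu_k)$ is a nonnegative supermartingale under the deployed system. By Ville's inequality, with probability at least $1-\gamma$,

$$
\sum_{k<n}H(\mu_k)\le\sum_{k<n}H(W_k)+\log\frac1\gamma\qquad\text{for all }n .
$$

For $n<\tau$, we have $M_n<1/\delta$ and $f(X_n)\ge1$. Substituting (2) proves the first claim.

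The function $H$ is nonnegative, and it increases on $[0,\infty)$. The inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$ gives

$$
\frac1{H(\varepsilon)}\le\frac{8(1+\varepsilon)}{\varepsilon^2}+1\le\frac{8(1+\varepsilon)^2}{\varepsilon^2}.
$$

The second claim follows. Its additive $1$ accounts for the step with index $\tau-1$. ∎

*Proof of Theorem 2.*

*Step 1: We prove the upper bound.* For $|w|\le1$, inequality (4) gives $R(w)^6\le(1-w^2/9)^3\le1-w^2/4$. The last inequality holds at $w^2=0$ and $w^2=1$, and in between by convexity in $w^2$. Hence

$$
1-\frac w2\ge\frac{R(w)^6}{1+w/2}.
$$

Put $c:=\delta e^{-a/2}$. By (2), $M_n\ge e^{-a/2}\prod_{k<n}R(W_k)^{-1}\ge e^{-a/2}$ for every $n$. On $\{\tau>s+N\}$, it follows that $M_s/M_{s+N}\ge c$ and $\prod_{k=s}^{s+N-1}R(W_k)\ge c$. On this event, therefore,

$$
\prod_{k=s}^{s+N-1}(1-W_k/2)\ge c^7 .
$$

The product is nonnegative, and its expectation given $\mathcal F_s$ is at most $(1-\varepsilon/2)^N$. Markov's inequality gives $\mathbb P(\tau>s+N\mid\mathcal F_s)\le c^{-7}e^{-\varepsilon N/2}\le\gamma$.

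*Step 2: We prove the lower bound.* The map $x\mapsto\iota((1+\varepsilon)f(x))$ has drift $\varepsilon$. Let $x_0,x_1,\dots$ be its trajectory. Consider the system that moves from $x_k$ to $x_{k+1}$ with probability $(f(x_k)-1)/(f(x_{k+1})-1)$, and otherwise moves to $x_*$. All remaining states are absorbing. This system is valid because $f-1$ is a martingale. It follows the trajectory for $n$ steps with probability

$$
\frac{e^a-1}{e^a(1+\varepsilon)^n-1}>(1-e^{-a})e^{-\varepsilon n}.
$$

If the right-hand side is at least $\delta$, no $\delta$-valid monitor can alarm on $x_0,\dots,x_n$. ∎

## B Variation clock

*Proof of Theorem 3.* Put $t:=t_\delta+\eta/2$. We show that every sufficiently small $r$ works. The function $h_r$ is nondecreasing, convex on $[-1,1]$, and satisfies $0\le h_r(w)\le\min\{w_+^2,2r\}$.

*Step 1: We define a potential.* Since $u(a,t)<\delta$, we can choose $\theta\in(0,1)$ and then $s_0>0$ such that

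$$
u(a+\theta,t)+\theta e^{a/2}\le\delta(1-\theta),\qquad u(\theta,2s_0)\ge1-\theta .
$$

For $z\ge1$, let $\Psi(z,s):=u(\theta+\log z,s)+\theta\sqrt z$. The function $u$ increases in $y$, decreases in $s$, and solves $2u_s=u_{yy}-u_y$. Its explicit formula shows that its partial derivatives up to order three are bounded on $[\theta,\infty)\times[s_0,t+2s_0]$. We require $2r\le s_0$.

*Step 2: We prove a one-step inequality.* We claim that, for all sufficiently small $r$,

$$
\Psi\big(z(1+w),\,s-h_r(w)\big)\le\Psi(z,s)+wz\,\Psi_z(z,s) \tag{5}
$$

whenever $z\ge1$, $z(1+w)\ge1$ and $2s_0\le s\le t+2s_0$.

Write $F(w,h):=u(\theta+\log z+\log(1+w),s-h)$ and

$$
E:=F(w,h_r(w))-F(0,0)-wF_w(0,0).
$$

Then (5) is equivalent to $E\le\frac\theta2\sqrt z\,(\sqrt{1+w}-1)^2$. For $w\ge0$, this right-hand side is at least $\theta\min\{w,1\}^2/12$. Moreover, $F(\cdot,0)$ is concave, because $(1+w)^2F_{ww}=u_{yy}-u_y=2u_s\le0$. Below, $C$ is a constant independent of $z$, $s$ and $r$, and $w_0:=\min\{1,\theta/(12C)\}$.

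- If $w\le0$, then $h_r(w)=0$, and concavity gives $E\le0$.
- If $0\le w\le w_0$, we use $F_{ww}(0,0)=2u_s$, $F_h(0,0)=-u_s$ and $h_r(w)\le w^2$. Taylor's theorem gives
$$
E\le\big(w^2-h_r(w)\big)u_s+Cw^3\le Cw^3\le\theta w^2/12 .
$$
- If $w>w_0$, concavity and $|u_s|\le C$ give $E\le Ch_r(w)\le2Cr$. This is at most $\theta w_0^2/12$ once $r\le\theta w_0^2/(24C)$.

This proves (5).

*Step 3: We bound the false-alarm probability.* Consider a valid system, and put $\Psi_n:=\Psi(f(X_n),\,t+2s_0-Q_n)$ for $n\le\tau$. The time argument is at least $s_0$, because $Q_n\le t+2r$. Since $l\le0$, we have $1\le f(X_{n+1})\le f(X_n)(1+W_n)$. As $\Psi$ increases in $z$, inequality (5) and $\mu_n\le0$ show that $\Psi_{n\wedge\tau}$ is a nonnegative supermartingale. By Step 1, it starts at no more than $\delta(1-\theta)$, and it is at least $1-\theta$ at an alarm. Ville's inequality gives $\mathbb P(\tau<\infty)\le\delta$.

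*Step 4: We count the violations.* Consider a system with bounded scores, and put $m_k:=\mathbb E[h_r(W_k)\mid\mathcal F_k]$. If $\mu_k\ge\varepsilon$ and $\varepsilon\le r$, Jensen's inequality gives $m_k\ge h_r(\varepsilon)=\varepsilon^2$.

Let $c_r:=(1-e^{-2\sqrt r})/(2\sqrt r)$. By convexity, $e^{-h/\sqrt r}\le1-c_rh/\sqrt r$ for $h\in[0,2r]$. Therefore

$$
\exp\Big(r^{-1/2}\Big(c_r\sum_{k<n}m_k-Q_n\Big)\Big)
$$

is a nonnegative supermartingale. With probability at least $1-\gamma$, it follows that

$$
\sum_{k<\tau}m_k\le c_r^{-1}\big(t+2r+\sqrt r\log(1/\gamma)\big).
$$

The right-hand side tends to $t<t_\delta+\eta$ as $r\to0$. ∎

## C Monitoring in low dimension

*Proof of Lemma 5.*

*Step 1: We bound the variation before an alarm.* Let $\sigma$ be the alarm time of the constant-stake monitor at level $\delta/2$, and put $\overline W_k:=\min\{W_k,1\}$. By (2) and (4), on every trajectory,

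$$
f(X_k)\le4e^a/\delta^2\ \text{ for }k<\sigma,\qquad
\sum_{k<\sigma}\overline W_k^{\,2}\le q:=1+18\log\frac{2e^{a/2}}\delta .
$$

Partition the compact set $\{f\le4e^a/\delta^2\}$ into $m=O((1+L/\varepsilon)^d)$ Borel cells of diameter at most $\varepsilon/L$. Define $S_n,\Gamma_n\in\mathbb R^m$, with one coordinate for each cell $c$, by

$$
S_{n,c}:=\sum_{k<n\wedge\sigma}\overline W_k\mathbf 1\{X_k\in c\},\qquad
\Gamma_{n,c}:=\sum_{k<n\wedge\sigma}\mathbb E[\overline W_k\mid\mathcal F_k]\mathbf 1\{X_k\in c\}.
$$

Under any system, $S_n-\Gamma_n$ is a martingale with $\mathbb E\|S_n-\Gamma_n\|_2^2\le q$. Doob's inequality gives, for $b>0$,

$$
\mathbb P\big(\exists n:\|S_n-\Gamma_n\|_2\ge b\big)\le q/b^2. \tag{6}
$$

*Step 2: We define the monitor.* It alarms at $\sigma$, or earlier if $\|(S_n)_+\|_2\ge\sqrt{2q/\delta}$. Under a valid system, $\Gamma_n\le0$ coordinatewise, so $\|(S_n)_+\|_2\le\|S_n-\Gamma_n\|_2$. By (6) and a union bound, the monitor is $\delta$-valid.

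*Step 3: We count the violations.* Suppose that the scores are bounded and $g$ is $L$-Lipschitz. For $n\le\tau$, let $v_{n,c}$ count the $\varepsilon$-violations before time $n$ that start in cell $c$. If $v_{n,c}>0$, then $g\ge0$ throughout $c$. Hence $\varepsilon v_n\le(\Gamma_n)_+$ coordinatewise. By (6), with probability at least $1-\gamma$, every $n\le\tau$ satisfies

$$
\varepsilon\|v_n\|_2\le\|(S_n)_+\|_2+\|S_n-\Gamma_n\|_2\le\sqrt{2q/\delta}+1+\sqrt{q/\gamma}.
$$

The lemma follows from $\|v_n\|_1\le\sqrt m\,\|v_n\|_2$. ∎

## D Lower bound

*Proof of Lemma 6.* Call $y(x):=\log f(x)$ the *level* of $x$. Let $\xi_s:=a+B_s-s/2$, so that $e^{\xi}$ is a martingale, and put $D:=6\varepsilon/L$. The constants $c_0,C_0,\dots,C_3$ below do not depend on $\varepsilon$ or $C_*$. We choose $C_*$ in Step 4 and then take $\varepsilon$, and hence $\kappa$, sufficiently small.

*Step 1: We fix the constants.* Brownian motion with constant drift has, almost surely, a continuous and compactly supported occupation density on $[0,t]$ (Revuz and Yor, 1999, Chapter VI). Since $u(a,t)>p$, there are $\beta\in(0,a/3)$ and $A>a$ for which the following event $G_0$ has probability greater than $p$:

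- $\xi_s\in[3\beta,A]$ for all $s\le t$;
- during $[0,t]$, the process $\xi$ spends time at most $A|J|$ in each interval $J$.

Choose $C_0$ with $\mathbb P(G_0)-8t/C_0^2>p$.

Let $\Lambda$ be a Lipschitz constant of $y$ on a ball containing the $1$-neighbourhood of $\{y\le A+1\}$. Take a small disc around $x_*$, orthogonal to $e_1$, on which $y<\beta$. For $d=1$, the disc is a point. Every ray from this disc in direction $e_1$ crosses all levels in $[\beta,A+1]$ before leaving the ball. On such a ray, the points with level in an interval $J\subseteq[\beta,A+1]$ have length at least $|J|/\Lambda$. Fubini's theorem gives $c_0>0$ with

$$
\operatorname{vol}\{x:y(x)\in J\}\ge c_0|J|\qquad\text{for all intervals }J\subseteq[\beta,A+1]. \tag{7}
$$

*Step 2: We construct the tree.* Its nodes are distinct points of $\mathbb R^d$, and its root is $x_0$. A node of level $y\in[3\beta,A]$ has two target intervals,

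$$
J^+:=[y+\kappa,\ y+(1+\theta)\kappa],\qquad J^-:=[y-2\theta\kappa,\ y-\theta\kappa].
$$

Both lie in $[\beta,A+1]$ and have length $\theta\kappa$. For each sign, consider the points with level in $J^\pm$ whose distance from the node and from all its ancestors is at least $D$. If both sets have positive volume, choose one previously unused point from each as the *upper* and *lower* child. All other nodes are leaves.

Every branch is a $D$-separated subset of the compact set $\{y\le A+1\}$, so the tree is finite. Each edge changes the level by between $\theta\kappa$ and $2\kappa$ in absolute value.

*Step 3: We run a martingale on the tree.* Start at the root at time $\sigma_0=0$. On reaching an internal node at time $\sigma_k$, wait until the first time $\sigma_{k+1}$ at which $\xi$ hits the level of a child, and move to that child. By the strong Markov property and optional stopping, this walk is a Markov chain along which $f$ is a martingale.

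Let $T$ be the minimum of $t$ and the time at which a leaf is reached. For $s<T$, let $\bar\xi_s$ be the level of the current node, so that $|\xi_s-\bar\xi_s|\le2\kappa$. For the windows $I_j:=[j\kappa,(j+1)\kappa)$, define

$$
T_j:=\int_0^T\mathbf 1\{\bar\xi_s\in I_j\}\,ds,\qquad
Y_j:=\int_0^T\mathbf 1\{\bar\xi_s\in I_j\}(\xi_s-\bar\xi_s)\,dB_s,\qquad
Y:=\sum_jY_j .
$$

The Itô isometry gives $\mathbb EY^2=\sum_j\mathbb EY_j^2\le4\kappa^2t$. Let $G$ be the event that $G_0$ holds, $|Y|\le C_0\kappa$, and $|Y_j|\le C_0\kappa$ for every $j$. By Chebyshev's inequality and a union bound, $\mathbb P(G)>p$.

For $\sigma_k<T$, put $\Delta_k:=\xi_{\sigma_{k+1}\wedge T}-\xi_{\sigma_k}$. Applying Itô's formula to $(\xi_s-\xi_{\sigma_k})^2$ on each step and summing gives

$$
\sum_{k:\,\xi_{\sigma_k}\in I_j}\Delta_k^2\le(1+2\kappa)T_j+2|Y_j|,\qquad
\sum_k\Delta_k^2\ge(1-2\kappa)T-2|Y|. \tag{8}
$$

*Step 4: We show that, on $G$, no leaf is reached by time $t$.* While $\bar\xi$ is in $I_j$, the process $\xi$ lies in an interval of length $5\kappa$. Hence $T_j\le5A\kappa$. Every completed step has $\Delta_k^2\ge\theta^2\kappa^2$. By (8), at most $C_1/\kappa$ completed steps start in any one window, where $C_1:=(10A+2C_0)/\theta^2$.

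Suppose that a leaf is reached by time $t$. Its level $y$ lies in $[3\beta,A]$ by $G_0$. An ancestor within distance $D$ of a point with level in $J^\pm$ has level within

$$
2\kappa+\Lambda D\le(2+6\Lambda/L)\kappa
$$

of $y$. These levels meet a bounded number of windows. There are thus at most $C_2/\kappa$ such ancestors, including the leaf itself. Their $D$-balls cover volume at most $C_2(2D)^d/\kappa=C_3\varepsilon^d/\kappa$.

By (7), the points with level in either target interval have volume at least $c_0\theta\kappa$. Choose $C_*^2:=2C_3/(c_0\theta)$. Since $\kappa^2\ge C_*^2\varepsilon^d$, at least half of this volume is uncovered. The node therefore has children, a contradiction. In particular, $T=t$ on $G$.

*Step 5: We count the upward steps.* On $G$, let $U$ be the number of upward steps completed by time $t$. Their total length is at most $(1+\theta)\kappa U$. Levels stay positive, so the completed downward steps have total length at most $(1+\theta)\kappa U+a$. Each downward step has length at most $2\theta\kappa$, and the unfinished step has length at most $2\kappa$. Consequently,

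$$
\sum_k\Delta_k^2\le(1+\theta)^2\kappa^2U+2\theta\kappa\big((1+\theta)\kappa U+a\big)+4\kappa^2 .
$$

With (8), this gives $(1+\theta)(1+3\theta)\kappa^2U\ge t-O(\kappa)$. Since $(1+\theta)(1+3\theta)(1-4\theta)\le1$, we obtain $U\ge K$ for small $\varepsilon$.

Let $\Omega$ be the set of paths from the root that end with their $K$th upward step. Let $p_\omega$ be the probability that the walk begins with $\omega\in\Omega$. These events are disjoint, and

$$
\sum_{\omega\in\Omega}p_\omega\ge\mathbb P(G)>p .
$$

*Step 6: We turn each path into an invalid system.* Fix $\omega=(x_0,\dots,x_m)\in\Omega$. For $k<m$, the system $\mathbb P_\omega$ moves from $x_k$ to $x_{k+1}$ with probability $\nu$, and otherwise stays at $x_k$. Its drift there is

$$
g_k:=\nu\big(f(x_{k+1})/f(x_k)-1\big).
$$

If the step is upward, then $g_k\ge\nu\kappa=\varepsilon$. For every step, $|g_k|\le\nu(e^{2\kappa}-1)\le3\varepsilon$ once $\kappa\le1/3$. Define

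$$
g(x):=\sum_{k<m}g_k\big(1-2\|x-x_k\|/D\big)_+ .
$$

The supports of the summands have disjoint interiors. Hence $g(x_k)=g_k$ for $k<m$, and $g$ has Lipschitz constant at most $6\varepsilon/D=L$.

From any state $x\notin\{x_0,\dots,x_{m-1}\}$, the system moves to $\iota((1+g(x))f(x))$. This is well defined for small $\varepsilon$, because $y\ge2\beta$ on the support of $g$ and $|g|\le3\varepsilon$. The resulting system has drift $g$ everywhere and bounded scores. It is deterministic if $\nu=1$.

Let $T_\omega$ be the time at which it reaches $x_m$. Let $Z$ be the number of earlier steps spent at the $K$ nodes from which $\omega$ moves upward. Then $Z$ has the stated distribution, and $V_\varepsilon\ge Z$ on $\{\tau>T_\omega\}$.

*Step 7: We compare with a valid system.* At an internal node of the tree, let $\mathbb P_0$ take a step of the walk from Step 3 with probability $\nu$, and otherwise stay. All other states are absorbing. The nodes are distinct, so this defines a time-homogeneous Markov chain. It is valid because $f$ is a martingale.

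Under $\mathbb P_0$, the holding times are geometric and independent of the children chosen. Given that the successive nodes begin with $\omega$, the trajectory up to $T_\omega$ therefore has the same law as under $\mathbb P_\omega$. For a $\delta$-valid monitor,

$$
\sum_{\omega\in\Omega}p_\omega\,\mathbb P_\omega(\tau\le T_\omega)\le\mathbb P_0(\tau<\infty)\le\delta .
$$

By Step 5, some $\omega$ satisfies $\mathbb P_\omega(V_\varepsilon<Z)\le\mathbb P_\omega(\tau\le T_\omega)<\delta/p$. ∎

## E Lipschitz dynamics

*Proof of Proposition 7.* Choose $t\in(0,t_\delta)$ and $\theta\in(0,1)$ with $(1-\theta)t\ge t_\delta-\eta$. Choose $\beta\in(0,a)$ with $u(a-\beta,t)>\delta$. Put $m:=\lceil\varepsilon^{-3/4}\rceil$, $\alpha:=(m^{-1},m^{-2},m^{-3})$ and

$$
T_w(y,z):=\big(y+\log(1+w\min\{1,y/\beta\}),\ z+\alpha\big).
$$

For $|w|\le\varepsilon$ and small $\varepsilon$, this maps $\mathcal X$ into itself with Lipschitz constant $1+O(\varepsilon)$. The valid system applies $T_{w_k}$, where the $w_k\in\{\varepsilon,-\theta\varepsilon\}$ are independent with mean zero.

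*Step 1: We find a silent trajectory.* Let $n:=\lfloor t/(\theta\varepsilon^2)\rfloor$. Each variable $\log(1+w_k)$ is $O(\varepsilon)$, with mean $-\theta\varepsilon^2/2+O(\varepsilon^3)$ and variance $\theta\varepsilon^2+O(\varepsilon^3)$. By Donsker's theorem, the level stays above $\beta$ for $n$ steps with probability tending to $u(a-\beta,t)>\delta$. By Chebyshev's inequality, at least $(1-\theta)t\varepsilon^{-2}$ of $w_0,\dots,w_{n-1}$ equal $\varepsilon$ with probability tending to one. For small $\varepsilon$, the monitor must therefore stay silent through time $n$ on some sequence with both properties.

*Step 2: We reproduce it deterministically.* If $0<k<m^3$, write $k=m^jk'$ with $m\nmid k'$. Coordinate $j+1$ of $k\alpha$ is then at distance at least $1/m$ from the integers. Since $n\le m^3$ for small $\varepsilon$, the points $k\alpha$ with $0\le k<n$ are $1/m$-separated.

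The assignment $k\alpha\mapsto w_k$ thus extends to a function $w:(\mathbb R/\mathbb Z)^3\to[-\varepsilon,\varepsilon]$ with Lipschitz constant at most $2\varepsilon m=o(1)$. The map $(y,z)\mapsto T_{w(z)}(y,z)$ has Lipschitz constant $1+o(1)$ and bounded scores, and it follows the silent trajectory. Every step with $w_k=\varepsilon$ is an $\varepsilon$-violation of this system. ∎
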